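# A DIRECT SEARCH METHOD BY COMPARISONS ALONE FOR LINEARLY CONSTRAINED LIPSCHITZ OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

Direct search methods proceed by comparing objective values, and they are often applied to functions that are not differentiable. As far as we know, no polynomial bound on the work of such a method has been proved for general Lipschitz functions. This paper gives one for the problem

$$(\text{LNP}):\ \min\{f(x)\mid x\in X\},\qquad X=\{x\in R^n\mid (a^i)^Tx\ge\alpha_i,\ i=1,\dots,m\}.$$

Yu and Li [1] searched along a local positive basis, with a descent threshold. For a bounded non-degenerate $X$ and a continuously differentiable $f$, they proved that the accumulation points of a subsequence of the iterates, the leading points, are Kuhn-Tucker points. Degenerate constraints were treated later [2, 3], and complexity bounds are known for smooth objectives [4].

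For Lipschitz objectives, dense sets of directions give Clarke stationarity in the limit [5]. Additional covering or random steps even give local minimality or directional stationarity [6, 7]. These statements are asymptotic, and the recent complexity analysis in [8] uses a polling budget of order $\varepsilon^{1-n}$.

Polynomial bounds for approximate stationarity in Goldstein's sense [9] are known when the method receives more than comparisons. It may receive gradients [10, 11, 12], numerical values of $f$ [13], or noisy comparisons whose known law reveals the size of the differences [14]. With values and without constraints, the best bound known to us is $O(nG^2\Delta\delta^{-1}\varepsilon^{-3})$, due to Kornowski and Shamir [13]. Here $G$ is a Lipschitz constant and $\Delta$ bounds $f(x_1)-\inf f$. Constraints are treated in [15] with gradients, and in [16] with values taken in a neighbourhood of the feasible set. Exact comparisons have been analysed for smooth functions, see for example [17, 18].

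We keep the local positive basis, discard the descent threshold, prescribe the step sizes in advance, and add directions learned from comparisons. The resulting method is randomized and monotone. Its only access to $f$ is the exact answer to the question "is $f(y)<f(z)$?" for feasible $y$ and $z$. The polyhedron may be degenerate or unbounded. We prove the following.

1. If $f$ is locally Lipschitz and the parameters tend to zero suitably, then with probability one every accumulation point of the whole iterative sequence is a Kuhn-Tucker point in the generalized sense. Under the assumptions of [1] on $X$ and $f$, this holds for every outcome of the random draws (Theorem 1).
2. If $f$ is $G$-Lipschitz and bounded below, and the parameters are set from $\delta$ and $\varepsilon/G\le1$, then a $(\delta,\varepsilon)$-Kuhn-Tucker point is reached after at most $4820\,nG^2\Delta\delta^{-1}\varepsilon^{-3}$ comparisons in expectation (Theorem 2).

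The second statement is the main advance. It attains the order of [13] with comparisons in place of values, under linear constraints, and with no dependence on the number or the conditioning of the constraints. Some of the comparisons are made at extremely short distances; see the final Remark. Randomization cannot be avoided in a bound polynomial in $n$, $\delta^{-1}$ and $\varepsilon^{-1}$ [19]. The Proposition in § 4 shows that testing trial points only against the current iterate is not enough either.

Several ideas are borrowed. Learning a direction from random points on the trial segment comes from [10, 11], and its formulation by online gradient descent [20] comes from [12]. The estimate of a normalized gradient by one comparison is used in [17]. Lemma 3 is an averaged form of the principle that a Lipschitz function is nearly affine at most places and scales [21, 22]. The weight in Lemma 4 was suggested by the competitive optimality of logarithmic utility [23]. The new point is that this weight compensates for the unknown lengths of the gradients, and that it can be sampled with a single comparison (Lemmas 4 and 5).

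## § 1. The Local Feasible Directions and the Approximate Kuhn-Tucker Points

We assume that $\|a^i\|=1$ and that $X$ has an interior point. For any nonempty polyhedron this is arranged by passing to its affine hull and rescaling the constraints. The function $f$ need only be defined on $X$, and it is always assumed locally Lipschitz there. It is then Lipschitz on compact subsets of $X$, and differentiable almost everywhere in $\operatorname{int}X$.

Let $B(x,\delta)$ denote the closed Euclidean ball, and put

$$s_i(x)=(a^i)^Tx-\alpha_i,\quad I(x,\delta)=\{i\mid s_i(x)\le\delta\},\quad C(I)=\{z\mid (a^i)^Tz\ge0,\ i\in I\}.$$

Suppose the $a^i$, $i\in I$, are linearly independent. By [1, Lemma 2], $C(I)$ is then the set of nonnegative combinations of a canonical positive basis with at most $n+1$ vectors. We fix one such basis, scale its vectors to unit length, and call it $\mathcal B(I)$. If the $a^i$, $i\in I$, are dependent, we put $\mathcal B(I)=\emptyset$.

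**Definition 1.** *For $x\in X$ and $\delta>0$, let*

$$K(x,\delta)=X\cap B(x,\delta),\qquad D(x,\delta)=\{d\mid x+\delta d\in K(x,\delta)\}.$$

*Let $\partial_\delta f(x)$ be the closed convex hull of the gradients of $f$ at its points of differentiability in $\operatorname{int}K(x,\delta)$, and let $\partial f(x)=\bigcap_{\delta>0}\partial_\delta f(x)$.*

All these sets are nonempty, compact and convex. If $f$ is Lipschitz on a full neighbourhood of $x$, then $\partial f(x)$ is contained in Clarke's generalized gradient. If $f$ is continuously differentiable near $x$, then $\partial f(x)=\{\nabla f(x)\}$.

**Definition 2.** *A point $x\in X$ is a Kuhn-Tucker point if some $g\in\partial f(x)$ is a nonnegative combination of the $a^i$, $i\in I(x,0)$. It is a $(\delta,\varepsilon)$-Kuhn-Tucker point if there are $g\in\partial_\delta f(x)$ and $\mu_1,\dots,\mu_m\ge0$ with*

$$\Big\|g-\sum_i\mu_ia^i\Big\|+\frac1\delta\sum_i\mu_is_i(x)\le\varepsilon. \tag{1}$$

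Without constraints, (1) is the usual $(\delta,\varepsilon)$-stationarity of [9, 10].

**Lemma 1.** *A point $x\in X$ fails to be a $(\delta,\varepsilon)$-Kuhn-Tucker point if and only if there is $d_*\in D(x,\delta)$ such that $g^Td_*<-\varepsilon$ for all $g\in\partial_\delta f(x)$.*

*Proof.* The set $D=D(x,\delta)$ is described by $\|d\|\le1$ and $(a^i)^Td+s_i(x)/\delta\ge0$, and it has an interior point. By Lagrange duality, for fixed $g$ the minimum of the left side of (1) over $\mu\ge0$ is attained and equals $\max_{d\in D}(-g^Td)$. Hence $x$ is a $(\delta,\varepsilon)$-Kuhn-Tucker point exactly when

$$\min_{g\in\partial_\delta f(x)}\ \max_{d\in D}\ (-g^Td)\le\varepsilon .$$

Both sets are compact and convex, so the minimum and the maximum may be interchanged. Q.E.D.

**Lemma 2.** *Suppose that $x_*\in X$ is not a Kuhn-Tucker point. Then there are a unit vector $b_*\in C(I(x_*,0))$ and numbers $R,\varepsilon>0$ such that, for all $x\in K(x_*,R)$ and $0<\delta\le R$,*

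(i) $I(x,\delta)\subset I(x_*,0)$;

(ii) $g^Tb_*<-\varepsilon$ *for all* $g\in\partial_\delta f(x)$;

(iii) *$x$ is not a $(\delta,\varepsilon)$-Kuhn-Tucker point.*

*Proof.* Separate the compact convex set $\partial f(x_*)$ strictly from the closed cone generated by the active $a^i$. This gives a unit vector $b_*\in C(I(x_*,0))$ and $\varepsilon>0$ with $g^Tb_*\le-2\varepsilon$ on $\partial f(x_*)$.

The compact sets $\partial_{2R}f(x_*)$ decrease to $\partial f(x_*)$ as $R\to0$. We may therefore choose $R$ so that $g^Tb_*<-\varepsilon$ on $\partial_{2R}f(x_*)$, and so that $s_i(x_*)>2R$ for every inactive $i$. The second condition gives (i). Since $K(x,\delta)\subset K(x_*,2R)$, the first gives (ii). By (i) we have $b_*\in D(x,\delta)$, and (iii) follows from Lemma 1. Q.E.D.

## § 2. The Comparisons at a Random Scale

In this section $\gamma\in(0,1]$ is fixed, and

$$\zeta=\frac{10^{-6}\gamma^4}{\sqrt n},\qquad J=\lceil4\zeta^{-2}\rceil,\qquad \lambda=\frac{\zeta}{8n}. \tag{2}$$

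**Definition 3.** *Let a ball $B(z_0,\rho)$ be given, and put $\rho_i=\rho\lambda^{2i}$. Let $W_1,W_2,\dots$ be uniform in the unit ball and let $j$ be uniform in $\{1,\dots,J\}$, all independent. The pair*

$$z=z_0+\sum_{i=1}^j\rho_iW_i,\qquad r=\lambda\rho_j$$

*is called a random probe in $B(z_0,\rho)$.*

Since $\lambda\le1/2$, we have $\sum_{i\ge1}\rho_i\le\rho/3$ and $r\le\rho/8$. Thus $B(z,r)$ lies in the interior of $B(z_0,\rho)$.

**Lemma 3.** *Suppose that $f$ is $G$-Lipschitz on $R^n$, and put $F(y)=E\,f(y+\sum_{i\ge1}\rho_iW_i)$. Then $F$ is continuously differentiable and $|F-f|\le G\rho/3$. Moreover there is a random vector $g$, determined by $j$ and the $W_i$, such that*

(i) *$g$ lies in the closed convex hull of the gradients of $f$ in $\operatorname{int}B(z_0,\rho)$;*

(ii) $E\,g=\nabla F(z_0)$;

(iii) *for every fixed unit vector $u$,*

$$E\,\Big|\frac{f(z+ru)-f(z)}r-g^Tu\Big|\le\zeta G .$$

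*Proof.* For $l\ge0$ put

$$F_l(y)=E\,f\Big(y+\sum_{i>l}\rho_iW_i\Big),\qquad z_l=z_0+\sum_{i=1}^l\rho_iW_i,\qquad g_l=\nabla F_l(z_l).$$

Each $F_l$ is the convolution of $f$ with a bounded density of compact support. So it is continuously differentiable, $\|\nabla F_l\|\le G$, and $|F_l-f|\le G\sum_{i>l}\rho_i$. The assertions about $F=F_0$ follow.

With $z_\infty=\lim z_l$, we have $g_l=E[\nabla f(z_\infty)\mid W_1,\dots,W_l]$. Hence $\{g_l\}$ is a martingale with values in the convex hull named in (i), and $g=g_{j-1}$ satisfies (i) and (ii). Martingale increments are orthogonal, so $\sum_{l=1}^JE\|g_l-g_{l-1}\|^2\le G^2$. By the Cauchy-Schwarz inequality,

$$\frac1J\sum_{l=1}^JE\|g_l-g_{l-1}\|\le GJ^{-1/2}. \tag{3}$$

Now condition on $j=l$. We have $|F_l-f|\le\frac43G\rho_{l+1}=\frac43G\lambda r$, and therefore

$$\Big|\frac{f(z+ru)-f(z)}r-g^Tu\Big|\le3G\lambda+\int_0^1\|\nabla F_l(z_l+tru)-g_{l-1}\|\,dt. \tag{4}$$

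Condition also on $W_1,\dots,W_{l-1}$, and put $\varphi(w)=\|\nabla F_l(z_{l-1}+\rho_lw)-g_{l-1}\|\in[0,2G]$. The integrand in (4) is $\varphi(W_l+t\lambda u)$.

The unit ball and its translate by $t\lambda u$ have a ball of radius $1-\lambda/2$ in common. So the laws of $W_l$ and $W_l+t\lambda u$ differ in total variation by at most $1-(1-\lambda/2)^n\le n\lambda/2$. This gives

$$E\,\varphi(W_l+t\lambda u)\le E\,\varphi(W_l)+Gn\lambda,$$

where $\varphi(W_l)=\|g_l-g_{l-1}\|$. Averaging over $l$ and using (3), we bound the expectation in (iii) by $G(J^{-1/2}+(n+3)\lambda)\le\zeta G$. Q.E.D.

Comparisons at a random probe thus reveal the direction of $g$, but not its length. This matters, because on a trial segment a short steep rise may cancel a long gentle descent. The next lemma gives a weight, depending on the direction of $g$ only, which is adequate for all the possible lengths at once. Put

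$$h(s)=\frac2{\pi\gamma}\operatorname{arccot}\frac s\gamma ,\qquad s\in R,$$

where arccot decreases from $\pi$ to $0$.

**Lemma 4.** *If $0<w\le1/\gamma$ and $s_*\ge1/w$, then for every real $s$,*

$$ws+h(s)(s_*-s)\ge\tfrac12 .$$

*Proof.* Put $t=ws$ and $\nu=h(s)/w>0$. The left side is at least $t+\nu(1-t)$.

Case (i) $t\le0$. Here $h(s)\ge1/\gamma\ge w$. So $\nu\ge1$, and $t+\nu(1-t)\ge1$.

Case (ii) $0<t\le1$. Here $s\le1/w$, so

$$\nu\ge\frac{h(1/w)}w=\frac2\pi\cdot\frac{\arctan(\gamma w)}{\gamma w}\ge\frac12,$$

because $\arctan y\ge\pi y/4$ on $[0,1]$. Hence $t+\nu(1-t)\ge1/2$.

Case (iii) $t>1$. Here $h(s)=\frac2{\pi\gamma}\arctan\frac\gamma s\le\frac1s$. So $\nu\le1/t<1$, and $t-\nu(t-1)\ge1$. Q.E.D.

**Definition 4.** *Let $(z,r)$ be a random probe and let $\|d\|\le1$. Independently, draw standard normal vectors $U,V\in R^n$ and a standard normal number $Z$, and put $v=|Z|d+\gamma V$. The correction vector of $d$ is*

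$$\xi=\begin{cases}0,& f(z+rv/\|v\|)<f(z),\\ U,& f(z+rv/\|v\|)\ge f(z)\ \text{ and }\ f(z+rU/\|U\|)<f(z),\\ -U,&\text{otherwise.}\end{cases}$$

We read $0/\|0\|$ as $0$; this case has probability zero. The first comparison tests a Cauchy perturbation $d+\gamma V/|Z|$ of $d$. If the test fails, the second comparison decides in which sense $d$ is corrected.

**Lemma 5.** *Suppose that $f$ is $G$-Lipschitz on $R^n$ with $G=\varepsilon/\gamma$, and that $\|d\|,\|d_*\|\le1$. Suppose that $\nabla f(y)^Td_*\le-\varepsilon$ at every point of differentiability $y\in\operatorname{int}B(z_0,\rho)$. Then the correction vector of $d$ at a random probe in $B(z_0,\rho)$ satisfies*

$$-\frac{\nabla F(z_0)^Td}\varepsilon+\frac{\sqrt{2\pi}}\gamma\,E\,\xi^T(d_*-d)\ge0.44, \tag{5}$$

*where $F$ is the function of Lemma 3.*

*Proof.* Let $g$ be given by Lemma 3. It is independent of $(U,V,Z)$, and by Lemma 3(i),

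$$g^Td_*\le-\varepsilon,\qquad \varepsilon\le\|g\|\le\varepsilon/\gamma .$$

Define $\Xi(p_1,p_2)$ to be $0$ if $p_1<0$, to be $1$ if $p_1\ge0$ and $p_2<0$, and to be $-1$ otherwise. Put

$$p_1=g^Tv,\qquad p_1'=\frac{\|v\|}r\Big(f\big(z+r\tfrac v{\|v\|}\big)-f(z)\Big),$$

$$p_2=g^TU,\qquad p_2'=\frac{\|U\|}r\Big(f\big(z+r\tfrac U{\|U\|}\big)-f(z)\Big).$$

Then $\xi=\Xi(p_1',p_2')U$. We first study the ideal vector $\xi^0=\Xi(p_1,p_2)U$.

Condition on $g$, and put $e=-g/\|g\|$, $s=e^Td$, $s_*=e^Td_*$ and $w=\|g\|/\varepsilon$. The event $p_1\ge0$ is the event $e^TV/|Z|\le-s/\gamma$. The ratio $e^TV/|Z|$ has the standard Cauchy law, so this event has probability $\gamma h(s)/2$. It is independent of $U$, and $E[\operatorname{sign}(e^TU)U]=\sqrt{2/\pi}\,e$. Therefore

$$E[\xi^0\mid g]=\frac{\gamma h(s)}{\sqrt{2\pi}}\,e .$$

We have $w\le1/\gamma$, $ws_*\ge1$ and $ws=-g^Td/\varepsilon$. Applying Lemma 4, taking expectations and using Lemma 3(ii), we get

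$$-\frac{\nabla F(z_0)^Td}\varepsilon+\frac{\sqrt{2\pi}}\gamma\,E\,(\xi^0)^T(d_*-d)\ge\frac12. \tag{6}$$

It remains to compare $\xi$ with $\xi^0$. Put $Y=|U^T(d_*-d)|$, so that $E\,Y^2\le4$. If exactly one of $p_i,p_i'$ is negative, then $|p_i|\le|p_i-p_i'|$. Hence for every $\theta>0$,

$$|(\xi-\xi^0)^T(d_*-d)|\le2Y\sum_{i=1}^2\Big(\mathbf 1\{|p_i|\le\theta\}+\frac{|p_i-p_i'|}\theta\Big). \tag{7}$$

Given $g$ and $Z$, the variable $p_1$ is normal with standard deviation at least $\gamma\varepsilon$, and it is independent of $Y$. So

$$E[Y\mathbf 1\{|p_1|\le\theta\}]\le\frac{2\theta}{\gamma\varepsilon}.$$

Given $g$, the event $|p_2|\le\theta$ has probability at most $\theta/\varepsilon$. Conditioning on this event truncates the component of $U$ along $g$ symmetrically, and leaves the orthogonal components unchanged. So the conditional second moment of $Y$ is still at most $4$, and

$$E[Y\mathbf 1\{|p_2|\le\theta\}]\le\frac{2\theta}{\varepsilon}\le\frac{2\theta}{\gamma\varepsilon}.$$

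Next apply Lemma 3(iii) conditionally on $(U,V,Z)$. Since $E\|v\|\le1+\gamma\sqrt n\le2\sqrt n$ and $v$ is independent of $Y$,

$$E[Y|p_1-p_1'|]\le\zeta G\,E[Y\|v\|]\le4\sqrt n\,\zeta G,\qquad E[Y|p_2-p_2'|]\le\zeta G\,E[Y\|U\|]\le2\sqrt n\,\zeta G.$$

Take $\theta=10^{-3}\gamma^2\varepsilon$. By (2), the expectation of (7) is at most

$$\frac{8\theta}{\gamma\varepsilon}+\frac{12\sqrt n\,\zeta\varepsilon}{\gamma\theta}=0.008\gamma+0.012\gamma=\frac\gamma{50}.$$

Since $\sqrt{2\pi}/50<0.06$, (5) follows from (6). Q.E.D.

## § 3. An Algorithm Model

Fix a ball $B(c_0,\sigma_0)\subset X$ with $\sigma_0>0$. For $x\in X$ and $\delta>0$, put

$$\beta=\min\Big\{1,\frac\delta{\|c_0-x\|+\sigma_0}\Big\},\qquad c=x+\beta(c_0-x),\qquad \sigma=\beta\sigma_0. \tag{8}$$

By convexity, $B(c,\sigma)\subset K(x,\delta)$. In particular $\sigma\le\delta$.

**Definition 5.** *(the Algorithm Model of a Direct Search Method by Comparisons Alone)* *An iterative point sequence $\{x_k\}$ for* (LNP) *is generated as follows, all random draws being independent.*

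**Step 1** *Choose step sizes $\delta_k>0$, numbers $\gamma_k\in(0,1]$, and $x_1\in X$. Set $k:=1$.*

**Step 2** *Write $x=x_k$, $\delta=\delta_k$, $\gamma=\gamma_k$ and $D=D(x,\delta)$. Determine $\zeta,J,\lambda$ by* (2) *and $c,\sigma$ by* (8). *Set*

$$T=\lceil400n/\gamma^2\rceil,\qquad \eta=(nT)^{-1/2},\qquad \kappa=\gamma/100,\qquad y:=x,\qquad d_1:=0.$$

**Step 3** *For each $b\in\mathcal B(I(x,\delta))$ in turn, set $y:=x+\delta b$ if $f(x+\delta b)<f(y)$.*

**Step 4** *For $t=1,\dots,T$ do the following.*

(a) *Set $y:=x+\delta d_t$ if $f(x+\delta d_t)<f(y)$.*

(b) *Draw $\tau$ uniformly from $[0,1]$, and take a random probe in the ball with centre $(1-\kappa)(x+\tau\delta d_t)+\kappa c$ and radius $\kappa\sigma$.*

(c) *Form the correction vector $\xi_t$ of $d_t$ at this probe. Let $d_{t+1}$ be the Euclidean projection of $d_t+\eta\xi_t$ onto $D$.*

**Step 5** *Set $x_{k+1}:=y$ and $k:=k+1$, and return to Step* 2.

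Step 3 is the search of [1] with zero threshold. It is skipped when the local active constraints are dependent. The projection in Step 4 is a convex problem that does not involve $f$.

**Lemma 6.** *In iteration $k$, all the compared points lie in $K(x_k,\delta_k)$, and at most $1205\,n/\gamma_k^2$ comparisons are made. Moreover $f(x_{k+1})\le f(x_k)$ and $\|x_{k+1}-x_k\|\le\delta_k$.*

*Proof.* Let $b\in\mathcal B(I(x,\delta))$. For $i\in I(x,\delta)$ we have $(a^i)^Tb\ge0$, and for the other $i$ we have $s_i(x)>\delta$. So $x+\delta b\in K(x,\delta)$.

The points $x+\tau\delta d_t$, $0\le\tau\le1$, lie in $K(x,\delta)$ because $d_t\in D$. The ball in Step 4(b) is $(1-\kappa)(x+\tau\delta d_t)+\kappa B(c,\sigma)$, so it lies in $K(x,\delta)$ by convexity. It contains the points compared in Step 4(c).

The number of comparisons is at most $3T+n+1\le1205\,n/\gamma^2$. The last two assertions follow from the way $y$ is updated. Q.E.D.

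**Lemma 7.** *Let $\varepsilon>0$. Suppose that $x_k$ is not a $(\delta_k,\varepsilon)$-Kuhn-Tucker point, and that $f$ is $(\varepsilon/\gamma_k)$-Lipschitz on $K(x_k,\delta_k)$. Then*

$$E[f(x_k)-f(x_{k+1})\mid x_1,\dots,x_k]\ge\tfrac14\varepsilon\delta_k .$$

*Proof.* We condition on $x_1,\dots,x_k$ and use the notation of Step 2. Put $G=\varepsilon/\gamma$ and $K=K(x,\delta)$. Replace $f$ outside $K$ by the extension $\min_{p\in K}\{f(p)+G\|\cdot-p\|\}$, which is $G$-Lipschitz on $R^n$. By Lemma 6 this does not affect the iteration. Let $F$ be the function of Lemma 3 with $\rho=\kappa\sigma$, and let $d_*\in D$ be given by Lemma 1.

Fix $t$ and condition on $d_t$. Write $q(\tau)=(1-\kappa)(x+\tau\delta d_t)+\kappa c$, and put

$$M=\int_0^1\nabla F(q(\tau))^Td_t\,d\tau .$$

Then $|M|\le G$ and $(1-\kappa)\delta M=F(q(1))-F(q(0))$. Also

$$|F(q(\tau))-f(x+\tau\delta d_t)|\le G(\rho/3+2\kappa\delta)\le\tfrac73G\kappa\delta .$$

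It follows that

$$|\delta M-(f(x+\delta d_t)-f(x))|\le\big(\tfrac{14}3+1\big)G\kappa\delta\le0.06\,\varepsilon\delta. \tag{9}$$

Each ball $B(q(\tau),\rho)$ lies in $K$, so the gradients in its interior belong to $\partial_\delta f(x)$. Thus Lemma 5 applies with $z_0=q(\tau)$. Integrate (5) over $\tau$, use (9), and take the expectation over $d_t$. This gives

$$\frac{E[f(x)-f(x+\delta d_t)]}{\varepsilon\delta}+\frac{\sqrt{2\pi}}\gamma\,E\,\xi_t^T(d_*-d_t)\ge0.38. \tag{10}$$

The projection onto $D$ does not increase the distance to $d_*$, so

$$\|d_{t+1}-d_*\|^2\le\|d_t-d_*\|^2-2\eta\,\xi_t^T(d_*-d_t)+\eta^2\|\xi_t\|^2 .$$

We have $\|d_1-d_*\|\le1$ and $E\|\xi_t\|^2\le n$. Summing over $t$, we obtain

$$\frac1T\sum_{t=1}^TE\,\xi_t^T(d_*-d_t)\le\frac{1+\eta^2nT}{2\eta T}=\sqrt{\frac nT}\le\frac\gamma{20}. \tag{11}$$

By Step 4(a), $f(x_{k+1})\le f(x+\delta d_t)$ for every $t\le T$. Averaging (10) over $t$ and using (11), we conclude that

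$$\frac{E[f(x)-f(x_{k+1})]}{\varepsilon\delta}\ge0.38-\frac{\sqrt{2\pi}}{20}>\frac14 .$$

Q.E.D.

## § 4. The Convergence of the Algorithm Model

**Theorem 1.** *Suppose that the polyhedron $X$ has an interior point and that $f$ is locally Lipschitz on $X$. Let $\{x_k\}$ be produced by the algorithm model with $\delta_k\to0$, $\sum\delta_k=\infty$ and $\gamma_k\to0$.*

(i) *With probability one, every accumulation point of $\{x_k\}$ is a Kuhn-Tucker point of* (LNP).

(ii) *For every outcome of the random draws, an accumulation point $x_*$ is a Kuhn-Tucker point if $f$ is continuously differentiable near $x_*$ and the $a^i$, $i\in I(x_*,0)$, are linearly independent.*

If $X$ is bounded and non-degenerate in the sense of [1], then it has an interior point, and the active constraints are independent at each of its points. So under the assumptions of [1] on $X$ and $f$, part (ii) applies to all the accumulation points of the whole sequence.

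*Proof.* We begin with a deterministic observation. Suppose that

$$\sum_k\delta_k\mathbf 1\{x_k\in B(x_*,R)\}<\infty. \tag{12}$$

Then only finitely many $x_k$ lie in $B(x_*,R/2)$. Indeed, choose $k_1$ so that the tail of (12) from $k_1$ on is less than $R/2$. If $x_k\in B(x_*,R/2)$ for some $k\ge k_1$, then by induction and Lemma 6 all the later iterates lie in $B(x_*,R)$. This contradicts $\sum\delta_k=\infty$.

(i) Let $x_*\in X$ not be a Kuhn-Tucker point, and take $R,\varepsilon$ from Lemma 2. Let $G>0$ be a Lipschitz constant of $f$ on $K(x_*,2R)$. Choose $k_0$ so that $\delta_k\le R$ and $\gamma_k\le\varepsilon/G$ for $k\ge k_0$.

For $k\ge k_0$, Lemma 7 applies whenever $x_k\in B(x_*,R)$. For these $k$, the open intervals $(f(x_{k+1}),f(x_k))$ are disjoint. They lie in the range of $f$ on $K(x_*,2R)$, which is an interval of length at most $4RG$. Hence

$$\frac\varepsilon4\,E\sum_{k\ge k_0}\delta_k\mathbf 1\{x_k\in B(x_*,R)\}\le4RG .$$

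So (12) holds with probability one, and then the open ball of radius $R/2$ about $x_*$ contains no accumulation point. Countably many such open balls cover all the points of $X$ that are not Kuhn-Tucker points. This proves (i).

(ii) Suppose that $x_*$ satisfies the conditions in (ii) but is not a Kuhn-Tucker point. Take $b_*$ and $R$ from Lemma 2, so that $\nabla f(x_*)^Tb_*<0$.

For each $I\subset I(x_*,0)$, the vector $b_*\in C(I)$ is a nonnegative combination of $\mathcal B(I)$. So some $b\in\mathcal B(I)$ has $\nabla f(x_*)^Tb<0$. There are finitely many sets $I$, so we may assume $\nabla f(x_*)^Tb\le-2\omega$ with one $\omega>0$ for all of them. Decrease $R$ so that $\|\nabla f-\nabla f(x_*)\|\le\omega$ on $K(x_*,2R)$.

By Lemma 2(i) and Step 3, we have $f(x_{k+1})\le f(x_k)-\omega\delta_k$ whenever $x_k\in B(x_*,R)$ and $\delta_k\le R$. The values $f(x_k)$ decrease to $f(x_*)$, so (12) holds. Then $x_*$ is not an accumulation point, a contradiction. Q.E.D.

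**Theorem 2.** *Suppose that the polyhedron $X$ has an interior point, that $f$ is $G$-Lipschitz on $X$ with $G>0$, and that $f(x_1)-\inf_Xf\le\Delta$ with $0<\Delta<\infty$. Then, for any choice of the parameters,*

$$\sum_{k=1}^\infty\gamma_k\delta_k\,P\{x_k\text{ is not a }(\delta_k,\gamma_kG)\text{-Kuhn-Tucker point}\}\le\frac{4\Delta}G. \tag{13}$$

*In particular, let $\delta>0$ and $0<\varepsilon\le G$, and take $\delta_k=\delta$ and $\gamma_k=\varepsilon/G$ for all $k$. Then the following hold.*

(i) *The expected number of comparisons made before the first $(\delta,\varepsilon)$-Kuhn-Tucker iterate is at most*

$$4820\,\frac{nG^2\Delta}{\delta\,\varepsilon^3}.$$

(ii) *An iterate drawn uniformly from $x_1,\dots,x_N$ is a $(\delta,\varepsilon)$-Kuhn-Tucker point with probability at least $1-4\Delta/(N\delta\varepsilon)$.*

(iii) *If $N=\lceil8\Delta/(\delta\varepsilon)\rceil$ and $l$ is a positive integer, then one of $x_1,\dots,x_{lN}$ is a $(\delta,\varepsilon)$-Kuhn-Tucker point with probability at least $1-2^{-l}$.*

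*Proof.* Apply Lemma 7 with $\gamma_kG$ in place of $\varepsilon$. Since $f(x_k)$ never increases,

$$E[f(x_k)-f(x_{k+1})]\ge\tfrac14\gamma_kG\delta_k\,P\{x_k\text{ is not a }(\delta_k,\gamma_kG)\text{-Kuhn-Tucker point}\}.$$

The left sides add up to at most $\Delta$, which proves (13).

For constant parameters, (13) says that the expected number of indices $k$ for which $x_k$ is not a $(\delta,\varepsilon)$-Kuhn-Tucker point is at most $4\Delta/(\delta\varepsilon)$. This gives (ii). Each iteration makes at most $1205\,nG^2/\varepsilon^2$ comparisons by Lemma 6, and (i) follows.

For the $N$ in (iii), Markov's inequality shows that $x_1,\dots,x_N$ all fail with probability at most $1/2$. The same bound holds conditionally for each later block of $N$ iterates, because the method restarts from a point whose value is at most $f(x_1)$. This proves (iii). Q.E.D.

The comparisons in Step 4(c) are made between points other than the current iterate. We finally show that some departure of this kind from the search of [1] is necessary.

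**Proposition.** *Let $X=[-1,1]^n$ and $x_1=0$. Consider any method, possibly randomized, which selects feasible trial points $y$ and thresholds $\theta\ge0$, learns only whether $f(y)<f(x_k)-\theta$, and moves only to a trial point that passes this test. For every $N$ there is a convex $3$-Lipschitz function $f$ with $f(0)-\min_Xf\le\sqrt n$ such that*

(i) *the origin is not a $(1,\frac12)$-Kuhn-Tucker point;*

(ii) *the method leaves the origin within $N$ trials with probability at most $N\exp(-n/8)$.*

On these functions, Theorem 2 reaches a $(1,\frac12)$-Kuhn-Tucker point with $O(n^{3/2})$ comparisons in expectation.

*Proof.* For a unit vector $u$, let $f_u(x)=\|x\|-2u^Tx$. This function is convex and $3$-Lipschitz, and $f_u\ge-\sqrt n$ on $X$. Each of its gradients $g$ satisfies $g^Tu\le-1$, and $u\in D(0,1)$. So (i) follows from Lemma 1.

Take $u$ uniform on the unit sphere, and fix the random choices of the method. Until the first success, the trial points are those obtained when all the answers are negative, and these do not depend on $u$. A trial point $y$ can succeed only if $u^Ty>\|y\|/2$. The spherical cap $\{u\mid u^Ty\ge t\|y\|\}$, with $y\ne0$ and $0\le t<1$, has normalized measure at most $\exp(-nt^2/2)$ [24, Lemma 2.2]. So the probability of a success within $N$ trials, averaged over $u$, is at most $N\exp(-n/8)$. Hence (ii) holds for some $u$. Q.E.D.

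**Remark.** The iterates are unchanged when $f$ is replaced by $\phi\circ f$ with $\phi$ strictly increasing. Both theorems therefore describe the method on every such objective, even a discontinuous one, with the conclusions stated for $f$. Apart from Step 3, Lemma 7 uses only the convexity of $X$. Thus, with Step 3 omitted and Lemma 1 taken as the definition, Theorem 2 holds on every closed convex set with an interior point.

The bound of Theorem 2 counts exact comparisons. A probe length $r$ may be so small that $\log(\kappa\sigma/r)$ is of order $n\gamma^{-8}\log(2n/\gamma)$. The number of digits needed is thus polynomial, but we claim no tolerance to noise, and we have not tried to reduce the constants in (2). We do not know whether the same order can be attained with probe lengths that are only polynomially small. We have not proved a matching lower bound. Finally, the method does not certify which of its iterates satisfy (1); Theorem 2(ii) provides an output without such a certificate.

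## Abstract

A randomized monotone direct search method is given for minimizing a locally Lipschitz function on a polyhedron, which may be degenerate or unbounded. It uses only exact comparisons of values at feasible points, some of them at very short distances. When its parameters tend to zero and its step sizes have a divergent sum, every accumulation point of the iterates is, with probability one, a generalized Kuhn-Tucker point. For a $G$-Lipschitz function with initial gap at most $\Delta$, and with parameters set from $\delta$ and $\varepsilon/G\le1$, a $(\delta,\varepsilon)$-Kuhn-Tucker point is reached after $O(nG^2\Delta\delta^{-1}\varepsilon^{-3})$ comparisons in expectation. The constant does not depend on the constraints. Methods that learn only whether trial points improve on the current iterate, and move only to such points, need exponentially many trials in the worst case.
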